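\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\newcommand{\SuL}{\mathcal{S}^{1}_{\mu,L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Contraction of the Accelerated Nesterov Flow and its Euler Discretizations: Exact Rate and Sharp Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction is an attractive certificate for an optimization flow because it can be passed on to discretizations. Cisneros-Velarde and Bullo stated that their Accelerated-Contracting-Nesterov flow, whose unit-step explicit Euler discretization is Nesterov's method, contracts with rate $q=\kappa^{-1/2}$ in a constant norm, where $\kappa$ is the condition number. This paper determines how that flow does contract. We first show that the best rate valid for all smooth strongly convex objectives, in any metric, is $q-\frac{\sqrt2-1}{2}(1-q)$. It is positive only for $\kappa<17+12\sqrt2$, so their statement needs correction. Then, for objectives with Lipschitz Hessian, we give an explicit state-dependent metric in which the flow contracts globally with any prescribed rate below $q$. The same metric proves rate-matching for the implicit Euler method with every step-size and for the explicit Euler method with every step-size up to one. Finally, we bound the Euclidean overshoot for every modulus of continuity of the Hessian. In the Lipschitz case we determine its logarithm up to absolute constants, both for the flow and for Nesterov's method. Apart from a term $\log\kappa$, it grows with the normalized energy radius $\theta$ first as $\theta^{1/3}$, then as $\theta^{1/4}\kappa^{1/16}$, and then logarithmically.
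\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}

A flow is contracting when its trajectories approach one another at a prescribed exponential rate. This says more than convergence to a minimizer, since it also controls the sensitivity of a trajectory to its initial condition. \citet{CB} proposed contraction as a single certificate from which the guarantees of an optimization flow and of its discretizations would all follow.

Their main result, Theorem~4.1, concerns the \emph{Accelerated-Contracting-Nesterov} (ACCONEST) flow of an $L$-smooth, $\mu$-strongly convex function. Writing $q=\sqrt{\mu/L}$, it has four parts. The flow contracts with rate $q$ in a constant weighted norm. It converges exponentially. Its implicit Euler discretization has objective error $O((1+hq)^{-2k})$. Its explicit Euler discretization has error $O((1-h^*q)^k)$ for one small step-size $h^*<q$. The authors leave open a contraction proof of rate-matching for the explicit method, as well as the use of state-dependent metrics.

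The first and third parts are not correct as stated (Remark~\ref{rem:corr}). Three questions therefore arise. What is the true contraction rate on this class of objectives? Can the accelerated rate be recovered, for the flow and both discretizations, with one explicit metric? How far can two trajectories separate before they merge at that rate? We answer all three.

\paragraph*{Literature review}

Contraction in Riemannian metrics was developed by \citet{LS}. Converse theorems~\citep{Giesl} provide such metrics in the basin of an exponentially stable equilibrium of a smooth system. They do not give a closed form, or bounds that are uniform over a class of objectives.

For momentum methods, \citet{LRP} found numerically that the sector constraint, which underlies contraction in a constant norm, certifies Nesterov's method only for small condition numbers. \citet{Wu} proves contraction of stochastic Nesterov iterations, with explicit certificates that need small momentum or small steps. \citet{AK} show that Nesterov's method can amplify an initial perturbation exponentially on smooth convex functions. Their examples have discontinuous Hessians. Under Lipschitz Hessians, \citet{MO} prove that derivatives of heavy-ball iterates eventually converge at the accelerated rate, with unspecified constants. To our knowledge, the worst-case size of the transient under Hessian continuity was not known.

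Convergence to the minimizer is a different and better understood question~\citep{Nes,AST}. \citet{CX} obtain refined asymptotic rates, and \citet{PS} determine the exact worst-case asymptotic rate of Nesterov's method.

We use several existing ideas. Regularizing a degenerate energy is the device of \citet{CDS} and \citet{CJS} for wave equations with rough coefficients. The square summability of gradients that comes from the gradient correction is due to \citet{Shi}. The norms in Lemma~\ref{lem:gauge} are modeled on the sections of a convex function~\citep{CG}. Rotating trajectories serve as worst cases in~\citet{GTD} and~\citet{PS}.

\paragraph*{Contributions}

\begin{itemize}
\item Under the hypotheses of \citet{CB}, we find the exact contraction rate of the ACCONEST flow. A constant norm attains it, and no metric improves it, even one that depends on the state and on the objective (Theorem~\ref{th:const}).
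\item For Lipschitz Hessians, we recover contraction with every rate below $q$ in one explicit global metric (Theorem~\ref{th:metric}). For the explicit Euler method, the admissible step-size grows from $h^*$ to every $h\le1$, and the exponent $k$ becomes $2k$, up to a necessary factor $k^2$.
\item For every twice continuously differentiable objective in the class, we bound the overshoot in terms of the modulus of continuity of the Hessian, independently of the dimension (Theorem~\ref{th:over}). For Lipschitz Hessians, the bound on its logarithm is sharp in all parameters (Corollary~\ref{cor:law}). The main new step is that convexity limits how fast the Hessian can vary along a trajectory that dissipates little energy.
\end{itemize}

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:const} treats constant norms, Section~\ref{sec:metric} presents the state-dependent metric, and Section~\ref{sec:over} studies the overshoot. Section~\ref{sec:concl} concludes. The proofs of Proposition~\ref{prop:energy} and of the theorems are in the Appendix.

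\section{Preliminaries and notation}
\label{sec:prelim}

\subsection{Notation and definitions}

We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Let $\SuL$ be the set of $L$-smooth, $\mu$-strongly convex functions on $\R^n$, where $0<\mu<L$. Set $\kappa=L/\mu$, $q=\kappa^{-1/2}$ and $\beta=\frac{1-q}{1+q}$. For $f\in\SuL$ with minimizer $x^*$, the ACCONEST flow on $z=(x_1,x_2)\in\R^{2n}$ is
\begin{equation}
\label{eq:flow}
\dot z=F(z):=\begin{bmatrix}x_2-x_1-\frac1L\nabla f(x_2)\\ \beta(x_2-x_1)-\frac{1+\beta}{L}\nabla f(x_2)\end{bmatrix},
\end{equation}
with equilibrium $z^*=(x^*,x^*)$. The \emph{explicit Euler} method is $z_{k+1}=z_k+hF(z_k)$, always with $0<h\le1$. For $h=1$ it is Nesterov's method. The \emph{implicit Euler} method is $z_{k+1}=z_k+hF(z_{k+1})$, with any $h>0$.

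One notation covers the three dynamics. The \emph{effective step} is $\tau=h$ for the explicit method and $\tau=h/(1+hq)$ for the implicit one. Let $\Phi_t$ be the time-$t$ map of the flow or, for $t=k\tau$, the map $z_0\mapsto z_k$. The \emph{nominal decay} is $r(t)=e^{-qt}$ for the flow and $r(t)=(1-\tau q)^k$ for the Euler methods. The latter equals $(1-hq)^k$ in the explicit case and $(1+hq)^{-k}$ in the implicit case.

A \emph{metric} is a continuous family of norms $\norm{\cdot}_z$ on $\R^{2n}$. The flow is \emph{contracting with rate $\alpha$} if $\norm{D\Phi_t(z)\xi}_{\Phi_t(z)}\le e^{-\alpha t}\norm{\xi}_z$ for all $t\ge0$ and all $\xi$, wherever the derivative exists. We allow $\alpha\le0$, in which case this only bounds the expansion. The \emph{contraction factor} of one Euler step is defined in the same way.

\subsection{Review of basic results on the energy}

Define the \emph{energy radius} $R(z)\ge0$ by
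\[
R(z)^2=\tfrac2\mu\big(f(x_1)-f(x^*)\big)+\norm{x_2-x^*+\sqrt\kappa\,(x_2-x_1)}^2 .
\]
This is the classical Lyapunov function of Nesterov's method~\citep[Chapter~4]{AST}. Its decay extends to the other dynamics by convexity.

\begin{proposition}[Decay of the energy]
\label{prop:energy}
For $f\in\SuL$ and each of the three dynamics, $R(\Phi_t(z))^2\le r(t)R(z)^2$. In particular, the convex sets $\cZ_{\bar R}=\{z:R(z)\le\bar R\}$ are forward invariant.
\end{proposition}

\section{Contraction of the ACCONEST flow in constant norms}
\label{sec:const}

The first result assumes nothing beyond $f\in\SuL$.

\begin{theorem}[Exact contraction rate on $\SuL$]
\label{th:const}
Let $\alpha_*=q-\frac{\sqrt2-1}{2}(1-q)$.
\begin{enumerate}
\item For every $f\in\SuL$, the flow~\eqref{eq:flow} is contracting with rate $\alpha_*$ in the constant norm
\[
\Big((\sqrt2-1)\norm{\xi_1}^2+(\sqrt2+1)\norm{(1+q)\xi_2-\xi_1}^2\Big)^{1/2}.
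\]
\item For every $\alpha>\alpha_*$ there is $f\in\SuL$ on $\R^4$ whose flow is not contracting with rate $\alpha$ in any metric.
\end{enumerate}
The rate $\alpha_*$ is positive if and only if $\kappa<17+12\sqrt2\approx33.97$.
\end{theorem}

\begin{remark}[Comparison with \citet{CB}]
\label{rem:corr}
Since $\alpha_*<q$, the first part of their Theorem~4.1 fails for every $\kappa>1$. Their proof multiplies Young's inequality by a coefficient, $a+b(\beta+1)$ in their notation, that is negative for the matrix finally chosen. The third part fails on $f(x)=\mu x^2/2$. There $DF$ is similar to a Jordan block with eigenvalue $-q$, and the error is generically of order $k^2(1+hq)^{-2k}$; see~\eqref{eq:jordan}. The second and fourth parts remain true by Proposition~\ref{prop:energy}.
\end{remark}

\section{A state-dependent metric for the flow and its Euler discretizations}
\label{sec:metric}

By Theorem~\ref{th:const}, accelerated contraction needs an additional hypothesis. From now on $\kappa\ge2$. Suppose that $\nabla^2f$ is $M$-Lipschitz and set $\theta(z)=MR(z)/\mu$. For $0<\delta<1$, define
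\begin{multline}
\label{eq:metric}
\norm{\xi}_z^2=e^{108\,\theta(z)^{1/3}}\bigg(\xi_1^\top\frac{\nabla^2f(x_2)-\mu I}{L-\mu}\,\xi_1\\
+q^2\big(\delta+\theta(z)^{1/3}\big)^2\norm{\xi_1}^2+\norm{(1+q)\xi_2-\xi_1}^2\bigg).
\end{multline}

\begin{theorem}[Accelerated contraction and rate-matching]
\label{th:metric}
Let $f\in\SuL$ have an $M$-Lipschitz Hessian. The following hold on all of $\R^{2n}$, in the metric~\eqref{eq:metric}. The constant $C_0$ depends only on $\mu$, $L$, $M$ and the initial energy radius, and $x_{1,k}$ is the first component of $z_k$.
\begin{enumerate}
\item The flow is contracting with rate $(1-\delta)\sqrt{\mu/L}$.
\item Its trajectories satisfy $\norm{z(t)-z^*}\le C_0(1+t)e^{-qt}$.
\item For every $h>0$, the implicit Euler step has contraction factor $\frac{1+\delta hq}{1+hq}$, and
\[
f(x_{1,k})-f(x^*)\le C_0(1+k)^2(1+hq)^{-2k}.
\]
\item For every $0<h\le1$, the explicit Euler step has contraction factor $1-(1-\delta)hq$, and
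\[
f(x_{1,k})-f(x^*)\le C_0(1+k)^2(1-hq)^{2k}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[About Theorem~\ref{th:metric}]
The Jordan block of Remark~\ref{rem:corr} shows that no metric allows $\delta=0$ in general, and that the polynomial factors are necessary. The exponents are those of the linearization at $z^*$ and are not new as asymptotic rates. What is new is one closed-form, global, dimension-free certificate for the flow and all these step-sizes, Nesterov's method included.
\end{remark}

\section{The overshoot of the flow and its Euler discretizations}
\label{sec:over}

Contraction in a state-dependent metric lets Euclidean distances grow for a while. We now quantify this growth for any continuous Hessian.

A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\kappa]$. We say that $f\in C^2$ has modulus $\omega$ on a set if $\norm{\nabla^2f(x)-\nabla^2f(x')}\le\mu\,\omega(\norm{x-x'})$ there. For $s>0$, let $\Theta(s)\ge0$ be the unique solution of
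\begin{equation}
\label{eq:Theta}
\Theta^2=\omega\bigg(\frac{s}{\max\{1,\ \Theta,\ \Theta^2\kappa^{-1/4}\}}\bigg).
\end{equation}
The function $\Theta$ is nondecreasing and at most $\sqrt\kappa$.

\begin{theorem}[Overshoot for an arbitrary modulus]
\label{th:over}
Fix a modulus $\omega$ and $\bar R>0$, and set $\Theta_j=\Theta(e^{-j/2}\bar R)$.
\begin{enumerate}
\item Let $f\in\SuL\cap C^2$ have modulus $\omega$ on the ball of radius $3\bar R$ around $x^*$. For each of the three dynamics, all $z\in\cZ_{\bar R}$ and all $t$,
\begin{equation}
\label{eq:upper}
\norm{D\Phi_t(z)}\le C(\sqrt\kappa+t)\,r(t)\exp\Big(C\sum_{0\le j\le qt}\Theta_j\Big).
\end{equation}
\item Let $J\ge0$ be an integer with $\Theta_J\ge1$. For the flow, and for the explicit Euler method with any given $h\le1$, there are a smooth $f\in\SuL$ with modulus $\omega$ on $\R^4$ and a point $z\in\cZ_{\bar R}$ such that
\begin{equation}
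\label{eq:lower}
\norm{D\Phi_t(z)}\ge r(t)\exp(c\,\Theta_J\,qt)\qquad\text{for } t\le\sqrt\kappa\,(1+J/4).
\end{equation}
\end{enumerate}
\end{theorem}

Every $f\in\SuL\cap C^2$ has, on each ball, a modulus that tends to zero at zero. Then $\Theta_j\to0$, and~\eqref{eq:upper} gives the rate $q$ up to a subexponential factor. For Lipschitz Hessians the two bounds match.

\begin{corollary}[Sharp overshoot for Lipschitz Hessians]
\label{cor:law}
Let $\theta=M\bar R/\mu\ge1$. Let $\cK$ be the least constant such that
\[
\norm{\Phi_t(z)-\Phi_t(z')}\le\cK\,(1+qt)\,r(t)\,\norm{z-z'}
\]
for all $n$, all $f\in\SuL$ with $M$-Lipschitz Hessian, all $z,z'\in\cZ_{\bar R}$ and all $t$. For the flow, and for the explicit Euler method with any $h\le1$,
\[
1+\log\cK\asymp\log\kappa+\Psi,\qquad
\Psi=\begin{cases}
\theta^{1/3},&1\le\theta\le\kappa^{3/4},\\
\theta^{1/4}\kappa^{1/16},&\kappa^{3/4}\le\theta\le\kappa^{7/4},\\
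\sqrt\kappa\,\log(e\theta\kappa^{-7/4}),&\kappa^{7/4}\le\theta.
\end{cases}
\]
The upper bound also holds for the implicit Euler method with any $h>0$.
\end{corollary}

\begin{proof}
Since $\cZ_{\bar R}$ is convex with nonempty interior, the Lipschitz constant of $\Phi_t$ on it is $\sup\norm{D\Phi_t}$. For $\omega(s)=\min\{Ms/\mu,\kappa\}$, equation~\eqref{eq:Theta} gives
\[
\Theta(\bar R)=\min\{\theta^{1/2},\ \theta^{1/3},\ \theta^{1/4}\kappa^{1/16},\ \kappa^{1/2}\}.
\]
Thus $\Theta_j$ decreases geometrically once it is below $\sqrt\kappa$. Hence $\sum_j\Theta_j\le C\Psi$, and~\eqref{eq:upper} gives the upper bound.

Let $J$ be the last index with $\Theta_J=\sqrt\kappa$, or $J=0$ if there is none. Then $(1+J)\Theta_J\ge c\Psi$, and~\eqref{eq:lower} at the largest admissible $t$ gives
\[
\log\cK\ge c(1+J)\Theta_J-\log(2+J/4)\ge c\Psi-C.
\]
Finally, $\cK\ge1$, and~\eqref{eq:jordan} at $t\asymp\sqrt\kappa$ gives $\cK\ge c\sqrt\kappa$. These three estimates give the lower bound.
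\end{proof}

\begin{remark}[About the overshoot]
\leavevmode
\begin{itemize}
\item \textbf{Gain over the direct estimate.} Using Gr\"onwall's inequality until the trajectory is near $z^*$ gives only $\log\cK\le C\sqrt\kappa\log(e\theta)$. For fixed $\theta$, estimate~\eqref{eq:upper} gives $\cK=O(\sqrt\kappa)$.
\item \textbf{Euclidean contraction.} Nesterov's method halves all distances in $\cZ_{\bar R}$ after $O(\sqrt\kappa(\log\kappa+\Psi))$ steps. Gradient descent with a constant step needs order $\kappa$ steps, which is asymptotically more whenever $\theta=o(\kappa^{7/4})$.
\item \textbf{The weight in~\eqref{eq:metric}.} Suppose the flow in~\eqref{eq:lower}, with $J=0$, has a nonnegative contraction rate in a metric satisfying $m_1\norm{\xi}\le\norm{\xi}_z\le m_2\norm{\xi}$ on $\cZ_{\bar R}$. Then $m_2/m_1\ge e^{c\Theta_0-1}$. So the exponent $1/3$ in~\eqref{eq:metric} is optimal for $\theta\le\kappa^{3/4}$.
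\item \textbf{H\"older Hessians.} For a $\nu$-H\"older Hessian and $\theta=M\bar R^\nu/\mu$, the same proof gives a sharp law with constants depending on $\nu$. Its first two regimes are $\theta^{1/(2+\nu)}$ and $(\theta\kappa^{\nu/4})^{1/(2+2\nu)}$.
\end{itemize}
\end{remark}

\section{Conclusion}
\label{sec:concl}

We found the exact contraction rate of the ACCONEST flow on $\SuL$, recovered the accelerated rate under Hessian continuity for the flow and both Euler methods, and determined the resulting overshoot for Lipschitz Hessians.

Some questions remain open. We have no matching lower bound for the implicit method, whose numerical dissipation should reduce the overshoot at large step-sizes. For general moduli, our bounds involve $\sum_j\Theta_j$ and $(1+J)\Theta_J$, which need not be comparable. Our examples are four-dimensional, and smaller dimensions may behave better. We have not tried to optimize the absolute constants.

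\clearpage
\appendix
\section*{Appendix}

\section{Normal form and proof of Proposition~\ref{prop:energy}}

Throughout the Appendix we assume $x^*=0$ and $f(0)=0$. Write
\begin{equation}
\label{eq:fg}
f(x)=\frac\mu2\norm{x}^2+\frac{L-\mu}{(1+q)^2}\,g\big((1+q)x\big).
\end{equation}
Then $f\in\SuL$ if and only if $g$ is convex and $1$-smooth, and we have $g\ge g(0)=0$. We use the coordinates
\[
x=x_1,\qquad u=(1+q)x_2-x_1,\qquad\text{and set}\quad y=x+u=(1+q)x_2 .
\]
This change of coordinates and its inverse have norm at most $C$. Substituting $\nabla f(x_2)/L=q^2x_2+(1-q)\nabla g(y)$ in~\eqref{eq:flow} gives
\begin{equation}
\label{eq:normal}
F=-q\,\mathrm{id}+(1-q)F_0,\qquad F_0(x,u)=\big(u-\nabla g(y),\,-\nabla g(y)\big).
\end{equation}
With $\rho=1-\tau q$, the Euler methods become
\begin{align*}
\text{explicit:}&\quad z_{k+1}=\rho\big(z_k+\sigma F_0(z_k)\big),&\sigma&=(1-q)\tau/\rho,\\
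\text{implicit:}&\quad z_{k+1}-\sigma F_0(z_{k+1})=\rho z_k,&\sigma&=(1-q)\tau.
\end{align*}
In both cases $(1-q)\tau\le\sigma\le\tau$. The implicit step reduces to the proximal equation $y_{k+1}+\sigma(\sigma+2)\nabla g(y_{k+1})=\rho(y_k+\sigma u_k)$. Hence it is well defined, and it is $C^1$ when $f\in C^2$. For $g=0$, that is, $f=\mu\norm{\cdot}^2/2$, we get
\begin{equation}
\label{eq:jordan}
x(t)=e^{-qt}\big(x(0)+(1-q)t\,u(0)\big),\qquad x_{1,k}=\rho^k(x_{1,0}+k\sigma u_0).
\end{equation}

\paragraph*{Decay of the energy}
We have $\frac\mu2R^2=f(x)+\frac L2\norm{u}^2$. Let $(x^+,u^+)=z+F(z)$, so that $x^+=x_2-\nabla f(x_2)/L$ and $u^+=x^+-(1-q)x$. Smoothness and strong convexity give, for every $p$,
\[
f(x^+)+\tfrac L2\norm{p-x^+}^2\le f(p)+\tfrac{L-\mu}2\norm{p-x_2}^2 .
\]
Take $p=(1-q)x$. Then $f(p)\le(1-q)\big(f(x)-\frac{\mu q}2\norm{x}^2\big)$ and
\[
\norm{p-x_2}^2=\frac{\norm{q^2x+u}^2}{(1+q)^2}\le\frac{q^3\norm{x}^2+\norm{u}^2}{1+q}.
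\]
Therefore $R(z+F(z))^2\le(1-q)R(z)^2$. The function $R^2$ is convex, and the two Euler steps can be written as
\[
z_{k+1}=(1-h)z_k+h\big(z_k+F(z_k)\big),\qquad (1+h)z_{k+1}=z_k+h\big(z_{k+1}+F(z_{k+1})\big).
\]
Each gives $R(z_{k+1})^2\le\rho R(z_k)^2$. Letting $h\to0$ gives the claim for the flow. \qed

\paragraph*{Increments and derivatives}
Let $G_k=\nabla g(y_k)$. Put $k'=k$ for the explicit method and $k'=k+1$ for the implicit one. Then
\begin{equation}
\label{eq:incr}
V_k:=\frac{y_{k+1}-y_k}{\tau}=-qy_k+(1-q)(u_{k'}-2G_{k'}),\qquad
\frac{u_{k+1}-u_k}{\tau}=-qu_k-(1-q)G_{k'}.
\end{equation}
At any state, $\norm{x}\le R$ and $\norm{u}\le qR$. Hence $\norm{x_2}\le R$ and $\norm{x_2-x_1}\le2qR$. If $\psi\ge0$ is $1$-smooth, then $\norm{\nabla\psi}^2\le2\psi$, so $\sqrt{2\psi}$ is $1$-Lipschitz. Applying this to $f/L$, and using $\inpr{\nabla g(y)}{y}\ge0$, we obtain
\begin{equation}
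\label{eq:speed}
(1-q)\norm{\nabla g(y)}\le\frac{\norm{\nabla f(x_2)}}L\le\sqrt{\frac{2f(x_2)}L}\le3qR,\qquad
\norm{V_k}\le8(1+q)qR(z_k).
\end{equation}

For a tangent vector $\xi=(X,U)$ we always write $Y=X+U$. For a symmetric matrix $H$ with $0\preceq H\preceq I$, put
\[
A(H)\xi=(U-HY,-HY),\qquad B(H)=I+A(H).
\]
If $f\in C^2$ and $H_k=\nabla^2g(y_k)$, the rescaled variations $\xi_k=\rho^{-k}D\Phi_{k\tau}(z_0)\xi_0$ obey
\begin{equation}
\label{eq:var}
\xi_{k+1}=\xi_k+\sigma A(H_{k'})\xi_{k'} .
\end{equation}
In this case $F$ is $C^1$ and globally Lipschitz, so the explicit Euler maps and their derivatives converge to those of the flow as $h\to0$. It thus suffices to prove the upper bounds of Theorems~\ref{th:metric} and~\ref{th:over} for the Euler methods.

\section{Proof of Theorem~\ref{th:const}}
\label{app:const}

Let $\gamma_*=(\sqrt2-1)/2$. We first prove statement~1. Let $(X,U)$ be the difference of two states and $G$ the difference of their values of $\nabla g$. Cocoercivity gives $\inpr{G}{Y-G}\ge0$. With $Q=(\sqrt2-1)\norm{X}^2+(\sqrt2+1)\norm{U}^2$, expanding both sides shows that
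\begin{multline*}
\gamma_*Q-\Big[(\sqrt2-1)\inpr{X}{U-G}-(\sqrt2+1)\inpr{U}{G}\Big]\\
=\inpr{G}{Y-G}+\big\|G-\sqrt2\gamma_*X+U/\sqrt2\big\|^2\ge0 .
\end{multline*}
By~\eqref{eq:normal}, $\frac12\dot Q\le(-q+(1-q)\gamma_*)Q=-\alpha_*Q$. This proves statement~1. Moreover, $\alpha_*>0$ if and only if $q>(\sqrt2-1)^2$, that is, $\kappa<17+12\sqrt2$.

For statement~2 we need objectives whose Hessian rotates. We identify $\R^4$ with $\Cx^2$.

\begin{lemma}
\label{lem:rot}
Let $0<a\le b\le\frac12$, $0<\epsilon<1$ and $s_0\ge0$. Let $p\ge1$ be an integer and let $\zeta\in\Cx$ satisfy $|\zeta-b|\le(1-\epsilon)b$. There is a convex $1$-smooth $g\ge g(0)=0$ on $\Cx^2$, of class $C^\infty$ off the origin, with $g(s,0)=a|s|^2/2$ and $\nabla g(s,0)=(as,0)$, such that for $s\ne0$ with $|s|\ge s_0$,
\[
\nabla^2g(s,0)(S,W)=\big(aS,\ bW+(\zeta-b)(s/|s|)^p\,\overline W\big).
\]
If $s_0>0$, then $g\in C^\infty$ and, with $C_\epsilon$ depending only on $\epsilon$,
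\[
\norm{\nabla^2g(y)-\nabla^2g(y')}\le C_\epsilon\,b\min\big\{1,\ p\sqrt{b/a}\,\norm{y-y'}/s_0\big\}.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $\Gamma\ge1$ and $\varsigma=\sqrt{a/b}/(\Gamma p)$. Define
\begin{gather*}
g(s,w)=\tfrac a2|s|^2+\tfrac b2|w|^2+\Pi,\qquad
\Pi=\tfrac12\chi\operatorname{Re}\big[(\zeta-b)(s/|s|)^p\,\bar w^2\big],\\
\chi=\chi_0\Big(\frac1\Gamma\log\frac{|w|}{\varsigma|s|}\Big)\,\chi_0\Big(\log\frac{s_0}{e|s|}\Big),
\end{gather*}
with $\chi_0(-\infty)=1$, and $\Pi=0$ when $s=0$. The function $\Pi$ is supported where $|w|\le\varsigma|s|$ and $|s|\ge s_0/e$. It is smooth off the origin, and the formulas at $w=0$ follow by differentiation.

The product rule gives $\norm{\partial_s^i\partial_w^j\Pi}\le Cb(p/|s|)^i|w|^{2-j}$ for $i+j\le3$. Every term in which a $w$-derivative falls on $\chi$ carries an extra factor $1/\Gamma$, and vanishes unless $|w|\ge e^{-\Gamma}\varsigma|s|$. Hence
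\[
\norm{\partial_w^2\Pi}\le(1-\epsilon+C/\Gamma)b,\qquad
\norm{\partial_s\partial_w\Pi}\le C\sqrt{ab}/\Gamma,\qquad
\norm{\partial_s^2\Pi}\le Ca/\Gamma^2 .
\]
For $\Gamma=C/\epsilon$ with $C$ large, this yields $0\preceq\nabla^2g\preceq2\operatorname{diag}(aI,bI)\preceq2bI\preceq I$ off the origin. Since $g$ is $C^1$, it is convex and $1$-smooth. If $s_0>0$, then $\Pi$ vanishes near the origin. As $p\varsigma\le1$, all third derivatives are then at most $Ce^\Gamma b/(\varsigma s_0)$, which gives the last claim.
\end{proof}

These objectives have explicit solutions. For $\lambda\ne-\frac12$, let
\[
\zeta(\lambda)=\frac{-\lambda^2}{1+2\lambda},\qquad \mathbf e(\lambda)=\frac{(1+\lambda,\ \lambda)}{1+2\lambda}.
\]
The pair $(X,U)=\mathbf e(\lambda)$ satisfies $Y=1$ and $(U-\zeta(\lambda)Y,-\zeta(\lambda)Y)=\lambda(X,U)$. The number $\lambda_a=-a+i\sqrt{a-a^2}$ satisfies $\zeta(\lambda_a)=a$. So the flow has a trajectory with zero $w$-components and with $s$-components
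\[
(x,u)=s(t)\,\mathbf e(\lambda_a),\qquad s(t)=s(0)e^{(-q+(1-q)\lambda_a)t},\quad s(0)>0 .
\]
Suppose that $\zeta=\zeta(\lambda)$ and
\begin{equation}
\label{eq:res}
2\operatorname{Im}\lambda=p\operatorname{Im}\lambda_a .
\end{equation}
Then $W(t)=e^{(-q+(1-q)\lambda)t}$ satisfies $(s/|s|)^p\,\overline W=W$, so the Hessian maps $(0,W)$ to $(0,\zeta W)$. Thus $W(t)\mathbf e(\lambda)$, placed in the $w$-components, solves the variational equation while $|s(t)|\ge s_0$. Multiplication by $W(t)$ scales the Euclidean norm by $|W(t)|$, in the original coordinates as well. For those $t$,
\begin{equation}
\label{eq:growth}
\norm{D\Phi_t(z)}\ge e^{-qt}\,e^{(1-q)t\operatorname{Re}\lambda}.
\end{equation}

Now let $\alpha>\alpha_*$, and pick $\gamma\in(0,\gamma_*)$ with $q-(1-q)\gamma<\alpha$. Take $a=b=\frac12$, $p=2$, $s_0=0$ and $\lambda=\gamma+\frac i2$, so that~\eqref{eq:res} holds. The condition $|\zeta(\lambda)-\frac12|<\frac12$ is equivalent to $\operatorname{Re}(1/\zeta(\lambda))>1$, and hence to $\operatorname{Re}\big[((1+\lambda)\bar\lambda)^2\big]<0$. This real part equals $(\gamma+\frac12)^4-\frac14$, which is negative. So Lemma~\ref{lem:rot} applies, and~\eqref{eq:growth} holds for all $t\ge0$. The trajectory is bounded, so along it any metric is uniformly equivalent to the Euclidean norm. Contraction with rate $\alpha$ would therefore contradict~\eqref{eq:growth} as $t\to\infty$. \qed

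\section{Proof of Theorem~\ref{th:metric}}

Let $\psi$ be convex and $1$-smooth, and put $G=\nabla\psi(Y)$. Then $\psi(Y-G)\le\psi(Y)-\frac12\norm{G}^2$ and $\psi(Y)\le\psi(X)+\inpr{G}{U}$. Hence
\begin{equation}
\label{eq:descent}
2\psi(Y-G)+\norm{U-G}^2\le2\psi(X)+\norm{U}^2 .
\end{equation}
For $0\preceq H\preceq I$ and $\gamma>0$, define a seminorm and a norm by
\[
W_H(\xi)^2=X^\top HX+\norm{U}^2,\qquad N_{H,\gamma}(\xi)^2=W_H(\xi)^2+\gamma^2\norm{X}^2 .
\]
By~\eqref{eq:descent}, $W_H(B(H)\xi)\le W_H(\xi)$. The first component of $A(H)\xi$ is the second component of $B(H)\xi$, so its norm is at most $W_H(\xi)$.

With $H=H_{k'}$, the explicit and implicit forms of~\eqref{eq:var} are
\begin{equation}
\label{eq:convex}
\xi_{k+1}=(1-\sigma)\xi_k+\sigma B(H)\xi_k,\qquad
(1+\sigma)\xi_{k+1}=\xi_k+\sigma B(H)\xi_{k+1},
\end{equation}
where $\sigma\le1$ in the first. Each gives $W_H(\xi_{k+1})\le W_H(\xi_k)$, and then $\norm{X_{k+1}}\le\norm{X_k}+\sigma W_H(\xi_k)$. Therefore
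\begin{equation}
\label{eq:frozen}
N_{H,\gamma}(\xi_{k+1})\le(1+\tau\gamma)N_{H,\gamma}(\xi_k).
\end{equation}
The same argument with $\sigma=1$ shows that $B(H)$ has norm at most $1+\gamma$ for $N_{H,\gamma}$.

Let $\vartheta_k=\theta(z_k)^{1/3}$ and $\gamma_k=q(\delta+\vartheta_k)$. The metric~\eqref{eq:metric} at $z_k$ is $e^{54\vartheta_k}N_{H_k,\gamma_k}$. By~\eqref{eq:speed} and $\kappa\ge2$,
\[
\norm{H_{k+1}-H_k}\le\frac{M}{L-\mu}\,8\tau qR(z_k)\le16\tau q^3\vartheta_k^3\le16\tau q\vartheta_k\,\gamma_k^2 .
\]
Hence $N_{H_{k+1},\gamma_k}\le e^{8\tau q\vartheta_k}N_{H_k,\gamma_k}$. Apply this change of matrix after~\eqref{eq:frozen} in the explicit case, and before it in the implicit case. Since $\gamma_{k+1}\le\gamma_k$,
\[
N_{H_{k+1},\gamma_{k+1}}(\xi_{k+1})\le(1+\delta\tau q)\,e^{9\tau q\vartheta_k}N_{H_k,\gamma_k}(\xi_k).
\]
Proposition~\ref{prop:energy} gives $\vartheta_{k+1}\le\rho^{1/6}\vartheta_k\le(1-\tau q/6)\vartheta_k$. So the decrease of the weight $e^{54\vartheta_k}$ cancels the factor $e^{9\tau q\vartheta_k}$. Restoring the factor $\rho$, one Euler step contracts the metric by
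\[
\rho(1+\delta\tau q)\le1-(1-\delta)\tau q .
\]
The right side is the factor in statements~3 and~4, and $h\to0$ gives statement~1.

On $\cZ_{R(z_0)}$ we have $cq\delta\norm{\xi}\le\norm{\xi}_z\le C_0\norm{\xi}$, with $C_0$ independent of $\delta$. Iterating the factor $\rho(1+\delta\tau q)$ gives $\norm{D\Phi_t}\le C_0\delta^{-1}e^{\delta qt}r(t)$ on this set. Take $\delta=1/(2+t)$ and integrate along the segment from $z^*$ to $z_0$. This gives $\norm{\Phi_t(z_0)-z^*}\le C_0(1+t)r(t)$. The remaining claims follow from $f(x_1)\le\frac L2\norm{x_1}^2$ and $\tau\le\sqrt\kappa$. \qed

\section{Proof of Theorem~\ref{th:over}}

We need two lemmas for statement~1. The first says that, in mean square over a time $1/q$, the gradient is smaller than the bound~\eqref{eq:speed} by a factor of order $\sqrt q$.

\begin{lemma}
\label{lem:diss}
For both Euler methods and every $k_0$, $\ \tau\sum_{k\ge k_0}\norm{G_{k'}}^2\le Cq^2R(z_{k_0})^2$.
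\end{lemma}

\begin{proof}
We use $g(y)-g(\tilde y)\le\inpr{\nabla g(y)}{y-\tilde y}-\frac12\norm{\nabla g(y)-\nabla g(\tilde y)}^2$ at $y=y_{k+1}$. Combining the cases $\tilde y=y_k$ and $\tilde y=0$ with weights $\rho$ and $1-\rho$, and recalling $g\ge0$, gives
\begin{equation}
\label{eq:interp}
g(y_{k+1})-g(y_k)\le\inpr{G_{k+1}}{y_{k+1}-\rho y_k}-\tfrac\rho2\norm{G_{k+1}-G_k}^2-\tfrac{1-\rho}2\norm{G_{k+1}}^2 .
\end{equation}

For the implicit method, $y_{k+1}-\rho y_k=\sigma(u_{k+1}-2G_{k+1})$ and $\frac12\norm{u_{k+1}}^2\le\frac12\norm{u_k}^2-\sigma\inpr{G_{k+1}}{u_{k+1}}$. So $E_k=g(y_k)+\frac12\norm{u_k}^2$ satisfies $E_{k+1}-E_k\le-2\sigma\norm{G_{k+1}}^2$.

For the explicit method, $y_{k+1}-\rho y_k=\sigma u_{k+1}-\rho\sigma(2-\sigma)G_k$ and $\norm{u_{k+2}}\le\norm{u_{k+1}-\sigma G_{k+1}}$. So $E_k=g(y_k)+\frac12\norm{u_{k+1}}^2$ satisfies
\[
E_{k+1}-E_k\le\rho(1-\sigma)^2\inpr{G_{k+1}}{G_k}-\tfrac{1-\sigma^2}2\norm{G_{k+1}}^2-\tfrac\rho2\norm{G_k}^2\le-\tfrac{\rho\sigma}2\norm{G_k}^2 .
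\]
The last step uses Young's inequality and $(1-\sigma)^2\le1-\sigma\le1-\sigma^2$.

In both cases $E_k\ge0$ decreases by at least $\frac12(1-q)\tau\norm{G_{k'}}^2$. Finally, $E_{k_0}\le Cq^2R(z_{k_0})^2$ by~\eqref{eq:fg} and~\eqref{eq:speed}.
\end{proof}

The second lemma replaces the Hessian in $N_{H,\gamma}$ by a second difference at a fixed length $\ell$. Given $0<\gamma\le1$ and $\ell>0$, set
\[
\psi_y(X)=\tfrac12\big(g(y+X)+g(y-X)\big)-g(y),\qquad
\cE_y(\xi)=2\psi_y(X)+\norm{U}^2+\gamma^2\norm{X}^2 .
\]
The function $\psi_y$ is even, convex, nonnegative and $1$-smooth. Let $|\cdot|_y$ be the norm whose unit ball is $\{\cE_y\le\gamma^2\ell^2\}$. Let $D_g(\tilde y,y)=g(\tilde y)-g(y)-\inpr{\nabla g(y)}{\tilde y-y}$.

\begin{lemma}
\label{lem:gauge}
Let $\mathcal B$ be a ball. Suppose that $\nabla^2g$ differs by at most $4\gamma^2$ between any two points of the closed $2\ell$-neighborhood of $\mathcal B$ that are at distance at most $2\ell$. For base points in $\mathcal B$, and with $H=\nabla^2g(y)$:
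\begin{enumerate}[label=(\alph*)]
\item $\gamma\ell\,|\xi|_y\asymp N_{H,\gamma}(\xi)$;
\item $|B(H)\xi|_y\le(1+C\gamma)|\xi|_y$;
\item $|\xi|_{y+\varepsilon}\le\exp(4\norm{\varepsilon}/\ell)\,|\xi|_y$;
\item $|\xi|_{y+d/m}\le\exp\Big(\dfrac2m+\dfrac{2D_g(y+d,y)}{m\gamma^2\ell^2}\Big)|\xi|_y$ for $m\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $|\xi|_y=1$, so that $\cE_y(\xi)=\gamma^2\ell^2$, $\norm{X}\le\ell$ and $\norm{Y}\le2\ell$. By convexity, at any base point, a vector with $\cE\le(1+s)\gamma^2\ell^2$ and $s\ge0$ has norm at most $1+s$. Also, $\nabla\psi_y(0)=0$, and $\norm{\nabla^2\psi_y-H}\le4\gamma^2$ on the ball of radius $2\ell$.

(a) We have $|2\psi_y(X)-X^\top HX|\le4\gamma^2\norm{X}^2$. So $\cE_y(\xi)$ and $N_{H,\gamma}(\xi)^2$ are within a factor $5$ of each other.

(b) Let $\hat U=U-\nabla\psi_y(Y)$ and $\hat\xi=(X+\hat U,\hat U)$. By~\eqref{eq:descent}, $\norm{\hat U}\le\gamma\ell$ and $\cE_y(\hat\xi)^{1/2}\le\gamma\ell+\gamma\norm{\hat U}\le(1+\gamma)\gamma\ell$. Moreover $B(H)\xi=\hat\xi+(\varepsilon,\varepsilon)$, where $\varepsilon=\nabla\psi_y(Y)-HY$ has norm at most $8\gamma^2\ell$. Since $\sqrt{2\psi_y}$ is $1$-Lipschitz,
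\[
\cE_y(B(H)\xi)^{1/2}\le(1+\gamma)\gamma\ell+\sqrt3\norm{\varepsilon}\le(1+15\gamma)\gamma\ell .
\]

(c) The gradient of $2\psi_y(X)$ with respect to $y$ is $\int_0^1\big(\nabla^2g(y+sX)-\nabla^2g(y-sX)\big)X\,ds$, of norm at most $4\gamma^2\ell$. So $\cE_{y+\varepsilon}(\xi)\le(1+4\norm{\varepsilon}/\ell)\gamma^2\ell^2$.

(d) Subtracting an affine function from $g$ changes neither $\psi$ nor $D_g$. So we may assume $g\ge g(y)=0$, and then $g(y+d)=D_g(y+d,y)$. With $s=1/m$, convexity gives
\[
g\big(y+sd\pm(1-s)X\big)\le s\,g(y+d)+(1-s)\,g(y\pm X).
\]
Adding the two inequalities and using $g(y+sd)\ge0$, we get
\[
\cE_{y+sd}\big((1-s)\xi\big)\le\gamma^2\ell^2+2sD_g(y+d,y).
\]
The claim follows because $(1-s)^{-1}\le e^{2s}$.
\end{proof}

\paragraph*{Proof of statement 1}
Fix $z_0\in\cZ_{\bar R}$ and a final time $t$. Group the steps into epochs $I_j=\{k:j\le k\tau q<j+1\}$. Since $\tau q\le1$, each epoch is nonempty and $\tau|I_j|\le2/q$. For $k\ge\min I_j$, Proposition~\ref{prop:energy} gives $R(z_k)\le R_j:=e^{-j/2}\bar R$. In epoch $j$ we use
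\[
\gamma=\max\Big\{q\Theta_j,\ \frac1{\sqrt\kappa+t}\Big\},\qquad
\ell=\frac{R_j}{\max\{1,\Theta_j,\Theta_j^2\kappa^{-1/4}\}} .
\]
Then $\omega(\ell)=\Theta_j^2$, and $\gamma\le1$ is nonincreasing in $j$. By~\eqref{eq:fg} and $\kappa\ge2$,
\begin{equation}
\label{eq:modg}
\norm{\nabla^2g(y)-\nabla^2g(y')}\le2q^2\omega(\norm{y-y'})\qquad\text{for }\norm{y},\norm{y'}\le3(1+q)\bar R .
\end{equation}

\emph{Step 1: short and long steps.} Suppose that $B(H_{k'})$ has operator norm at most $1+C\gamma$ for some norm. By~\eqref{eq:convex}, the step $\xi_k\mapsto\xi_{k+1}$ expands that norm by at most $1+C\sigma\gamma$ in the explicit case. In the implicit case the bound is $(1-C\sigma\gamma)^{-1}$, provided $C\sigma\gamma<1$. Both are at most $e^{C\tau\gamma}$ if $\tau\gamma\le c_0$, for a small absolute constant $c_0\le\frac12$. We call such steps \emph{short}.

For \emph{long} steps, $\tau\gamma>c_0$, we claim that
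\begin{equation}
\label{eq:long}
N_{H_{k+1},\gamma}(\xi_{k+1})\le C\tau\gamma\,N_{0,\gamma}(\xi_k).
\end{equation}
In the explicit case $\gamma\ge\tau\gamma>c_0$, so all the norms $N_{H,\gamma}$ are uniformly equivalent to the Euclidean norm, and the claim is clear. In the implicit case, with $H=H_{k+1}$,
\[
\big(I+\sigma(\sigma+2)H\big)Y_{k+1}=Y_k+\sigma U_k,\qquad U_{k+1}=U_k-\sigma HY_{k+1}.
\]
Let $S=\norm{Y_k+\sigma U_k}$. Since $\sigma\gamma\ge c$, we have $S\le C\sigma N_{0,\gamma}(\xi_k)$. The first equation gives $\norm{Y_{k+1}}\le S$, $\norm{H^{1/2}Y_{k+1}}\le S/\sigma$ and $\norm{\sigma HY_{k+1}}\le S/\sigma$. Together with $X_{k+1}=Y_{k+1}-U_{k+1}$, these prove~\eqref{eq:long}.

\emph{Step 2: epochs with $\Theta_j\ge1$.} Here $\gamma=q\Theta_j$. We claim that $N_{H_k,\gamma}(\xi_k)$ grows by at most $e^{C\Theta_j}$ over any initial part of the epoch. For long steps this follows from~\eqref{eq:long}, since $C\tau\gamma\le e^{C\tau\gamma}$ and $\tau\gamma|I_j|\le2\Theta_j$.

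For short steps we follow $|\xi_k|_{y_k}$. By~\eqref{eq:modg} and $\omega(2\ell)\le2\omega(\ell)$, Lemma~\ref{lem:gauge} applies with $\mathcal B$ the ball of radius $(1+q)\bar R$ about the origin. By~(a), changing norms at the two ends costs a factor $C\le e^{C\Theta_j}$. By~(b) and Step~1, the linear steps, measured at the base points $y_{k'}$, cost $e^{C\Theta_j}$ in total. It remains to bound the cost of moving the base point from $y_k$ to $y_{k+1}$.

If $\Theta_j\le\kappa^{1/4}$, then $\ell=R_j/\Theta_j$. By~(c) and~\eqref{eq:speed}, the logarithm of the total cost is at most $C\tau|I_j|qR_j/\ell\le C\Theta_j$.

Now suppose $\Theta_j>\kappa^{1/4}$. Put $v=qR_j$, so that $\ell=\sqrt q\,v/\gamma^2$. Let $m=\lceil1/(\tau\gamma)\rceil\ge2$ and $T=m\tau\in[1/\gamma,2/\gamma]$. We split each move into a step toward a later point of the trajectory and a remainder:
\[
y_{k+1}=y_k+d_k/m+\varepsilon_k,\qquad d_k=y_{k+m}-y_k .
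\]
By~(d) and~(c), the logarithm of the total cost is at most
\begin{equation}
\label{eq:cost}
\frac{2|I_j|}m+\frac4\ell\sum_{k\in I_j}\norm{\varepsilon_k}+\frac2{m\gamma^2\ell^2}\sum_{k\in I_j}D_g(y_{k+m},y_k).
\end{equation}
The first term is at most $4/(qT)\le4\Theta_j$.

For the other two, let $k_0=\min I_j$, and for a sequence $(a_k)$ write $[a_k]=(\tau\sum_{k\ge k_0}\norm{a_k}^2)^{1/2}$. Lemma~\ref{lem:diss} gives $[G_{k'}]\le Cv$, and Proposition~\ref{prop:energy} gives $[q^2R(z_k)]\le\sqrt q\,v$. By~\eqref{eq:incr}, $V_k=P_k-2(1-q)G_{k'}$ with $P_k=-qy_k+(1-q)u_{k'}$. By~\eqref{eq:incr} and~\eqref{eq:speed},
\[
\norm{P_{k+1}-P_k}\le\tau\big(Cq^2R(z_k)+\norm{G_{(k')'}}\big),
\]
so $[P_{k+1}-P_k]\le C\tau v$. Since $T\ge1$, it follows that
\[
[V_{k+i}-V_k]\le C(1+i\tau)v\le CTv\qquad\text{for }0\le i\le m .
\]
Now $d_k=\tau\sum_{i<m}V_{k+i}$ and $\varepsilon_k=\frac\tau m\sum_{i<m}(V_k-V_{k+i})$. Hence
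\[
[\varepsilon_k]\le C\tau Tv,\qquad[d_{k+m}-d_k]\le CT^2v .
\]
By Cauchy--Schwarz, $\sum_{k\in I_j}\norm{\varepsilon_k}\le\tau^{-1}\sqrt{2/q}\,[\varepsilon_k]\le CTv/\sqrt q$. So the second term of~\eqref{eq:cost} is at most $CT\gamma^2/q\le C\Theta_j$.

For the third term we use $0\le D_g(y_{k+m},y_k)\le\inpr{G_{k+m}-G_k}{d_k}$ and sum by parts. All the series converge geometrically, and
\begin{align*}
\tau\sum_{k\ge k_0}\inpr{G_{k+m}-G_k}{d_k}
&=-\tau\sum_{k\ge k_0}\inpr{G_{k+m}}{d_{k+m}-d_k}-\tau\sum_{k=k_0}^{k_0+m-1}\inpr{G_k}{d_k}\\
&\le CT^2v^2 .
\end{align*}
Here the first sum is bounded by $[G_{k+m}]\,[d_{k+m}-d_k]$. The second is bounded using $\norm{G_k}\le Cv$ and $\norm{d_k}\le CTv$, which follow from~\eqref{eq:speed}. So the third term of~\eqref{eq:cost} is at most $CTv^2/(\gamma\ell)^2=CT\gamma^2/q\le C\Theta_j$. This proves the claim.

\emph{Step 3: epochs with $\Theta_j<1$.} These come after all the others. Let $H_*=\nabla^2g(0)$. Now $\omega(R_j)=\Theta_j^2$, and $\norm{x_2}\le R_j$ from the start of epoch $j$ onward. Hence $\norm{H_k-H_*}\le2\gamma^2$ and $N_{H_k,\gamma}\asymp N_{H_*,\gamma}$ for $k\ge\min I_j$. We switch once to the norm $N_{H_*,\gamma}$, at the cost of a factor $C$.

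We have $(B(H_k)-B(H_*))\xi=-(\varepsilon,\varepsilon)$ with $\norm{\varepsilon}\le2\gamma^2\norm{Y}\le4\gamma N_{H_*,\gamma}(\xi)$. Since $B(H_*)$ has norm at most $1+\gamma$, the matrix $B(H_k)$ has norm at most $1+C\gamma$. By Step~1, each step, short or long, expands $N_{H_*,\gamma}$ by at most $e^{C\tau\gamma}$. Up to time $t$, the numbers $\tau\gamma$ in these epochs sum to at most $1+2\sum_{j\le qt}\Theta_j$.

\emph{Step 4: conclusion.} Decreasing $\gamma$ between epochs only decreases $N_{H,\gamma}$. The initial norm is at most $C$ times the Euclidean norm, and the final norm is at least $c/(\sqrt\kappa+t)$ times it. Multiplying the bounds of Steps~2 and~3 and restoring the factor $\rho^k=r(t)$ gives~\eqref{eq:upper}.

\paragraph*{Proof of statement 2}
We use the solutions of Appendix~\ref{app:const}. For the explicit Euler method they remain valid if each $e^{(-q+(1-q)\lambda)t}$ is replaced by $\rho^k(1+\sigma\lambda)^k$ and~\eqref{eq:res} is replaced by
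\begin{equation}
\label{eq:res2}
2\arg(1+\sigma\lambda)=p\arg(1+\sigma\lambda_a).
\end{equation}
Write $\Theta=\Theta_J\in[1,\sqrt\kappa]$, and let $R_J$ and $\ell$ be as in epoch $J$ above. For a small absolute constant $c_1$, take
\[
\varpi=c_1q\Theta\le c_1,\qquad\lambda=\varpi\big(\tfrac12+i\big),\qquad b=2\varpi^2,\qquad p=2\lceil\Theta\kappa^{-1/4}\rceil .
\]
Then $\zeta(\lambda)=\varpi^2(\frac34-i)(1+O(c_1))$, so $|\zeta(\lambda)-b|\le0.9\,b$. For small $\tilde\lambda$ we have $\arg(1+\sigma\tilde\lambda)=\sigma(1+O(|\tilde\lambda|))\operatorname{Im}\tilde\lambda$, uniformly in $\sigma\le1$. By the intermediate value theorem, \eqref{eq:res} or~\eqref{eq:res2} therefore has a solution with $\sqrt a=(2\varpi/p)(1+O(c_1))$. This solution satisfies
\[
a\le b,\qquad a\le2c_1^2q,\qquad\sqrt{b/a}\le Cp .
\]

Since $|1+2\lambda_a|=1$, $|1+\lambda_a|\le1$ and $|\lambda_a|=\sqrt a$, the initial state satisfies
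\[
R(z)^2\le(1+2a\kappa)s(0)^2\le C(\Theta/p)^2s(0)^2,
\]
where we used $p\le4\Theta$. Choose $s(0)=c_2\bar Rp/\Theta$, with an absolute $c_2$ independent of $c_1$, so that $z\in\cZ_{\bar R}$. Apply Lemma~\ref{lem:rot} with $\epsilon=0.1$ and $s_0=e^{-2-J/2}s(0)$. Then
\[
\frac{s_0}{p\sqrt{b/a}}\ge\frac{cR_J}{p\Theta}\ge c\ell .
\]
So the function $f$ given by~\eqref{eq:fg} satisfies
\[
\norm{\nabla^2f(x)-\nabla^2f(x')}\le Cc_1^2\,\mu\,\Theta^2\min\{1,\norm{x-x'}/\ell\},
\]
with $C$ independent of $c_1$. By concavity and monotonicity, $\omega(s)\ge\Theta^2\min\{1,s/\ell\}$. Hence $f$ has modulus $\omega$ once $Cc_1^2\le1$.For small $c_1$ we have $q+(1-q)a\le2q$. Since $q\le1/\sqrt2$, we also have $\rho|1+\sigma\lambda_a|\ge(1-hq)(1-ha)\ge e^{-2hq}$. In both dynamics, therefore, $|s(t)|\ge e^{-2qt}s(0)\ge s_0$ for $t\le\sqrt\kappa(1+J/4)$. On this interval, $\norm{D\Phi_t(z)}/r(t)$ is at least $e^{(1-q)\varpi t/2}$ for the flow, by~\eqref{eq:growth}, and at least $(1+\sigma\varpi/2)^k$ for the explicit method. Both are at least $e^{c\Theta qt}$, which proves~\eqref{eq:lower}. \qed

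\end{document}
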